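# Sharp rates for false discoveries in the labelling problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud of points carries a label, in the sense of Lyons and Perez Arribas, when a function from a given $D$-dimensional space confines it to a set of probability less than $\delta$. We study how often this happens to $N$ points of pure noise. If the space contains the constants and the noise is nondegenerate, the probability has exact order $N^{D-1}\delta^{N-D+1}$. This holds as $\delta\to0$ for every $N\ge D$, and as $N\to\infty$ for almost every $\delta$. It is smaller, by a factor of order $N/\delta$, than any bound based on the growth function.

The upper bound needs no assumption on the noise, and it extends to subsets of the cloud and to spaces without constants. For polynomial features on a cube we also find the leading constant, which does not depend on the density of the noise.

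## 1 Introduction

A method that searches a large family of patterns will sometimes find one in noise, so its output can be interpreted only if we know how often this occurs. We address this question for the *labelling problem* of Lyons and Perez Arribas (2018), where the patterns are nonlinear relations approximately satisfied by part of a dataset.

### 1.1 False labels

Let $\mu$ be the law of the noise and let $\mathcal F_\Phi$ be a $D$-dimensional space of functions. A function $f\in\mathcal F_\Phi$ labels a set of points if it maps them into an interval around zero whose preimage has $\mu$-measure less than $\delta$. Write $P_{N,k}(\delta)$ for the probability that some $k$ out of $N$ independent noise points have a label.

The main theorem of Lyons and Perez Arribas (2018, Section 4.2) treats $k=N$ under isotropy, growth and Orlicz norm conditions. For a threshold $\delta$ produced by its proof, it gives $P_{N,N}(\delta)\le (C/\epsilon)^De^{-p}$, where $p=o(\sqrt N)$ when the other parameters are fixed.

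To see what the true rate should be, note that any $D-1$ points lie on the zero set of a nonzero $f\in\mathcal F_\Phi$. Suppose that we only examined a neighbourhood of mass $\delta$ of each such zero set. The expected number of neighbourhoods containing at least $k$ points would be

$$B_{N,k}(\delta)=\binom N{D-1}\,\mathbb P\big(\mathrm{Bin}(N-D+1,\delta)\ge k-D+1\big). \tag{1}$$

Our main result, Theorem 9, says that examining all of $\mathcal F_\Phi$ costs little more. If $\mathcal F_\Phi$ contains the constants, then for every $\mu$, every $\delta$ and all $D\le k\le N$,

$$P_{N,k}(\delta)\le C^D\min\{k,W(\delta)\}\,B_{N,k}(\delta).$$

Here $C$ is absolute. The function $W$ does not depend on $N$ or $k$, and it exceeds $y$ on at most a fraction $1/y$ of any interval $(0,t)$. For $k=N$, every nondegenerate noise satisfies the matching lower bound $(1-\delta)^{D-1}B_{N,N}(\delta)$. Without constants the upper bound is multiplied by $k\log(e/\delta)$.

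For polynomial features on a cube we go further. Theorem 15 gives

$$P_{N,k}(\delta)\sim 1-\exp\Big(-\binom Nk\binom k{D-1}\delta^{k-D+1}\Big)\qquad(\delta\to0)$$

for fixed $k$, uniformly in $N$.

### 1.2 Uniform bounds and single fits

Exponential decay in $N$, without moment conditions, already follows from the theory of Vapnik and Chervonenkis (1971) and from the $\epsilon$-net theorem (Haussler and Welzl, 1987). Refinements are due, among others, to Talagrand (1994), Vayatis (2003) and Leboeuf et al. (2021). However, no argument that uses only an upper bound on the growth function or the VC dimension can bring $P_{N,N}(\delta)$ below the order $N^D\delta^{N-D}$ (Remark 12). In particular, such an argument says nothing when $N=D$.

The order (1) is known for restricted searches. Counts over interpolating models, of the same type as (1), are the numbers of false alarms of *a contrario* detection (Moisan and Stival, 2004). For the single function chosen by minimax fitting, the mass of the fitted layer has an exact Beta law (Campi and Garatti, 2008; Garatti et al., 2019), and our lower bound is a version of that result. Our contribution is an upper bound of the same order for all labels at once.

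Poisson limits for nearly collinear triples go back to Silverman and Brown (1978). Moriya (2026) treats triples in thin planar strips and gives a conditional criterion in higher dimensions. Theorem 15 covers hypersurfaces of any degree and any number of points, with thinness measured by mass rather than by width or angle.

### 1.3 Outline of paper

In Section 2 we describe labels through an arrangement of hyperplanes. In Section 3 we show that few vertices of this arrangement correspond to sets of small mass. In Section 4 we approximate an arbitrary label by a vertex, deduce the main theorem and prove the lower bound. Section 5 treats polynomial labels.

## 2 Labels and slabs

Let $(\mathcal X,\mu)$ be a probability space and let $\Phi$ be a measurable map from $\mathcal X$ to a finite-dimensional vector space. Let $\mathcal F_\Phi$ be the space of functions $\ell\circ\Phi$ with $\ell$ linear, and suppose that $D=\dim\mathcal F_\Phi\ge2$. After choosing a basis, $\Phi$ takes values in $\mathbb R^D$, and we identify $\langle w,\Phi\rangle$ with $w\in\mathbb R^D$. The letter $C$ denotes an absolute constant that may change between lines.

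**Definition 1 (Lyons and Perez Arribas, 2018).** Let $0<\delta<1$. We call $f\in\mathcal F_\Phi$ a *$(\mu,\delta)$-label* for $\mathcal C\subset\mathcal X$ if some interval $I\supset f(\mathcal C)\cup\{0\}$ satisfies $\mu(f\in I)<\delta$.

Let $X_1,\dots,X_N$ be independent with law $\mu$. Then $P_{N,k}(\delta)$ is the probability that $\{X_i:i\in J\}$ has a $(\mu,\delta)$-label for some set $J$ of $k$ indices. We always assume $D\le k\le N$ and write
$$r=k-D+1.$$
Note that $B_{N,k}(\delta)\le\binom Nk\binom k{D-1}\delta^r$, with equality when $k=N$.

**Definition 2.** The noise is *nondegenerate* if $f_*\mu$ has no atoms for every nonconstant $f\in\mathcal F_\Phi$.

For nondegenerate noise, fewer than $D$ points always have a label, which explains the restriction $k\ge D$. The upper bound will not use nondegeneracy.

If $\mathcal F_\Phi$ contains the constants, set $\kappa=0$ and $\rho=0$. Otherwise set $\kappa=1$ and take $\rho\in(0,1)$. The parameter set $\Theta=\mathbb R^D\times[-\rho,\rho]$ is regarded as a subset of its affine hull, which has dimension $d=D+\kappa$. For $\theta=(w,c)\in\Theta$, write $\theta(x)=\langle w,x\rangle+c$ and define the *slab*
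$$S_\theta=\{x\in\mathbb R^D:|\theta(x)|\le1\}.$$

Let $x_1,\dots,x_N$ be independent with a law $\pi$ on $\mathbb R^D$. Denote by $P^{\rho,\pi}_{N,k}(\delta)$ the probability that some $\theta\in\Theta$ with $\pi(S_\theta)<\delta$ satisfies $|\theta(x_i)|<1$ for at least $k$ indices $i$.

**Proposition 3.** *Let $\pi=\Phi_*\mu$. Then $P_{N,k}=P^{0,\pi}_{N,k}$ if $\kappa=0$, and $P_{N,k}=\lim_{\rho\uparrow1}P^{\rho,\pi}_{N,k}$ if $\kappa=1$. Moreover, if $\pi_j\to\pi$ weakly, then $P^{\rho,\pi}_{N,k}(\delta)\le\liminf_jP^{\rho,\pi_j}_{N,k}(\delta)$.*

**Proof.** For finite $\mathcal C$, the interval in Definition 1 can be shrunk to a compact one. It can then be enlarged slightly, keeping its mass below $\delta$, so that $f(\mathcal C)\cup\{0\}$ lies in its interior. Mapping it affinely onto $[-1,1]$ gives a parameter $(w,c)$ with $|c|<1$. If $\kappa=0$, the constant $c$ can be absorbed into $w$. Conversely, $(w,c)$ gives the label $\langle w,\Phi\rangle$ with $I=[-1-c,1-c]$. This proves the first assertion.

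The event defining $P^{\rho,\pi}_{N,k}(\delta)$ is a union of open subsets of $(\mathbb R^D)^N$, one for each admissible $\theta$. Its probability is therefore the supremum of the probabilities of the finite subunions. Slabs are closed, so finitely many parameters that are admissible for $\pi$ are also admissible for $\pi_j$ when $j$ is large. The portmanteau theorem, applied to their open union, finishes the proof. ∎

Convolution with a small Gaussian thus reduces upper bounds to the absolutely continuous case. From now on, $\pi$ is an arbitrary absolutely continuous law on $\mathbb R^D$, and $\kappa,\rho$ are fixed parameters. No constant will depend on $\pi$ or $\rho$.

The *walls* of a point $x$ are the two hyperplanes $\{\theta:\theta(x)=\pm1\}$. If $\kappa=1$, we also have the two *outer walls* $\{c=\pm\rho\}$.

**Proposition 4.** *For finitely many independent points with law $\pi$, almost surely the walls through any point of $\Theta$ have linearly independent normals.*

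**Proof.** Consider a minimal dependent family of walls with a common point in $\Theta$. It cannot contain both outer walls, or both walls of one point. So it contains a wall of some $x_i$, and this wall contains the intersection of the others. Choose $(w,c)\in\Theta$ in that intersection, as a function of the points other than $x_i$. Then $\langle w,x_i\rangle=\pm1-c\ne0$, which has probability zero. ∎

A *vertex* is a point of $\Theta$ that lies on $d$ walls. It is *defined* by the points to which these walls belong. Their number is some $a\in\{D,d\}$. A vertex $\theta$ is *empty* if no point $x_i$ has $|\theta(x_i)|<1$.

## 3 Vertices of small mass

### 3.1 Counting empty vertices

An arrangement generated by $n$ points can have on the order of $n^d$ vertices, but far fewer are empty. Let $V(n,D)$ be the supremum, over absolutely continuous laws on $\mathbb R^D$, of the expected number of empty vertices. Put $L(n)=\log^\kappa(n+3)$.

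We adapt the deletion argument with which Edelsbrunner et al. (1993) proved the zone theorem. For $\kappa=0$ and fixed $D$, the next lemma follows from their theorem, but we also need the case $\kappa=1$ and the dependence on $D$. We use the planar zone theorem (Chazelle et al., 1985): in an arrangement of $n$ lines, the cells met by another line have $O(n)$ edges in total.

**Lemma 5.** *For $n\ge D\ge2$, we have $V(n,D)\le C^D\binom n{D-1}L(n)$.*

**Proof.** For $0\le j\le n$ and $D\ge1$, count the $\sigma\in\{\pm1\}^n$ for which some $\theta\in\Theta$, not on an outer wall, satisfies
$$\sigma_i\theta(x_i)=1\quad(i\le j),\qquad \sigma_i\theta(x_i)>1\quad(i>j).$$
Let $u_j(n,D)$ be the supremum of the expected count over absolutely continuous laws. Clearly $u_j(j,D)\le2^j$. Since $|c|<1$, these conditions force $\sigma_i\langle w,x_i\rangle>0$ for all $i$.

*Step 1: three inequalities.* Let $n>j$ and $D\ge2$. Suppose that a sign vector for the first $n-1$ points extends to $x_n$ in both ways. A convex combination of the two parameters then realises it with $w\perp x_n$. Given $x_n$, the projections of the other points onto $x_n^\perp$ are independent with a common absolutely continuous law. Hence
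$$u_j(n,D)\le u_j(n-1,D)+u_j(n-1,D-1). \tag{2}$$

Now let $n\ge D\ge2$. The empty vertices are the vertices of the disjoint polyhedra
$$Q_\sigma=\{\theta\in\Theta:\sigma_i\theta(x_i)\ge1\text{ for all }i\}.$$
Almost surely, each nonempty $Q_\sigma$ is simple, has dimension $d$ and contains no line. By symmetry, $\binom nju_j(n,D)$ is the supremum of the expected total number of their faces of codimension $j$ that do not lie in an outer wall. Every face has a vertex, and every vertex lies in $2^d$ faces. Thus
$$\binom nju_j(n,D)\le2^dV(n,D). \tag{3}$$

For a converse we follow Seidel (1995). Put $q=\lfloor d/2\rfloor$, so that $1\le q\le D-1$, and fix a generic linear height function. At each vertex, $d-q$ edges go up or $d-q$ edges go down. The vertex is therefore the unique lowest or highest point of a face of codimension $q$. A face of codimension $q$ in an outer wall is the intersection of that wall with a face of codimension $q-1$ not in an outer wall. It follows that
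$$V(n,D)\le2\binom nqu_q(n,D)+4\binom n{q-1}u_{q-1}(n,D). \tag{4}$$

*Step 2: reduction to a claim.* We claim that, for a large absolute constant $A$,
$$u_j(n,j+1)\le2A^jL(n)\qquad(n\ge j\ge0). \tag{5}$$
If (5) holds for a given $j$, then (2) and Pascal's rule give
$$u_j(n,D)\le2A^jL(n)\sum_{l=0}^{D-1-j}\binom{n-j}l\qquad(D>j).$$
Multiplied by $\binom nj$, the last sum counts pairs of disjoint subsets of $\{1,\dots,n\}$ whose union has at most $D-1$ elements. For $n\ge D$ there are at most $3^{D-1}\binom n{D-1}$ such pairs. So if (5) holds for all $j\le q$, then (4) yields
$$V(n,D)\le12A^q\,3^{D-1}\binom n{D-1}L(n). \tag{6}$$
It remains to prove (5).

*Step 3: small $j$.* We have $u_0(n,1)\le2$, because the sign of $w$ determines $\sigma$.

Next let $D=2$, and suppose that $\sigma$ is realised with equality only at the index $i$. Then $\sigma$ lists the signs of the numbers $\langle w,x_l\rangle$, and $\langle w,x_i\rangle$ is strictly closest to zero among the numbers of its sign. These two properties are open in $w$ and invariant under positive scaling, so they hold for some $w=(t,\pm1)$. For either choice of sign, consider the $n$ lines $y=\langle(t,\pm1),x_l\rangle$ in the $(t,y)$-plane. The vector $\sigma$ specifies a cell that meets the axis $y=0$, and line $i$ carries an edge of this cell. By the planar zone theorem there are $O(n)$ pairs $(\sigma,i)$. Hence $u_1(n,2)=O(1)$.

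From (2) we get $u_0(n,2)\le2n+1$. So $V(n,2)=O(n)$ by (4), and $u_2(n,2)=O(1/n)$ by (3). Summing (2) gives $u_2(n,3)=O(\log(n+3))$. This proves (5) for $j\le1+\kappa$.

*Step 4: induction.* Let $j\ge2+\kappa$ and $D=j+1$. Then $q=\lfloor(j+1+\kappa)/2\rfloor\le3j/4$, so (6) holds by the induction hypothesis. For $n>j$, inequality (3) gives
$$u_j(n,j+1)\le48\cdot6^jA^{3j/4}L(n)\le2A^jL(n),$$
provided that $A\ge30^4$. The case $n=j$ is trivial. ∎

### 3.2 The mass of a random vertex

For $a\in\{D,d\}$, define a measure $\nu_a$ on $[0,1]$ as follows: $\nu_a(U)$ is the expected number of vertices $\theta$ that are defined by exactly $x_1,\dots,x_a$ and have $\pi(S_\theta)\in U$. Its total mass is at most $2^d$. The sampling argument of Clarkson and Shor (1989) turns Lemma 5 into a bound near zero.

**Corollary 6.** *For $0<t\le1$, we have $\nu_a([0,2t])\le C^Dt^{a-D+1}\log^\kappa(e/t)$.*

**Proof.** We may assume $t\le1/4$. Take $n=a+\lceil1/t\rceil$. Given its defining points, a vertex of mass at most $2t$ is empty with probability at least $(1-2t)^{n-a}\ge1/32$. Hence
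$$\binom na\nu_a([0,2t])\le32\,V(n,D).$$
For $i<a$ we have $\binom ni\le(D+1)t\binom n{i+1}$. Also $L(n)\le CD\log^\kappa(e/t)$. Now apply Lemma 5. ∎

## 4 Bounds on false discoveries

### 4.1 Replacing a label by a vertex

We now add independent auxiliary points, whose only role is to discretise the family of slabs. The exchangeability step below is the sampling lemma of linear programming (Clarkson, 1995; Gärtner and Welzl, 2001).

**Lemma 7.** *Let $x_1,\dots,x_N,y_1,\dots,y_m$ be independent with law $\pi$, and let $\eta\ge2d/(m+1)$. With probability at least $\frac12P^{\rho,\pi}_{N,k}(\delta)$, their arrangement has a vertex $v$ such that $|\pi(S_v)-\delta|\le\eta$ and $S_v$ contains at least $k$ of the $x_i$.*

**Proof.** Condition on $x_1,\dots,x_N$, ignoring a null set. Suppose that a slab of mass less than $\delta$ contains $x_i$ for all $i\in J$, where $|J|=k$. Replacing $w$ by $sw$ and decreasing $s$ from $1$ to $0$ enlarges this slab, and its mass increases continuously to $1$. So some slab $S_{\theta_0}$ of mass exactly $\delta$ contains the same points.

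For almost every $y$, the number $\theta_0(y)$ lies in exactly one of the intervals $(-\infty,-1]$, $[-1,1]$, $[1,\infty)$. Let $Q(y)$ be the closed convex set of all $\theta$ for which $\theta(y)$ lies in that same interval. Let $v$ be the lexicographically smallest point of
$$\{\theta\in\Theta:x_i\in S_\theta\text{ for }i\in J\}\cap Q(y_1)\cap\dots\cap Q(y_m).$$
This polyhedron contains $\theta_0$, and it is bounded because $k\ge D$. Thus $v$ exists and is a vertex.

Draw one more point $y_{m+1}$. Let $v'$ be the minimiser under all $m+1$ auxiliary constraints, and let $v_j$ be the minimiser when $Q(y_j)$ is omitted. If $v'$ is not on a wall of $y_j$, then convexity gives $v_j=v'\in Q(y_j)$. By Proposition 4, at most $d$ indices $j$ therefore have $v_j\notin Q(y_j)$. By exchangeability,
$$\mathbb P\big(v\notin Q(y_{m+1})\big)\le\frac d{m+1}.$$
Almost every $y\in S_v\triangle S_{\theta_0}$ satisfies $v\notin Q(y)$. Hence $\mathbb E\,\pi(S_v\triangle S_{\theta_0})\le\eta/2$, and Markov's inequality completes the proof. ∎

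To count these vertices we need to compare binomial tails. For $0\le i\le N$ and $0\le s\le1$, put
$$b_i(s)=\binom Ni\,\mathbb P\big(\mathrm{Bin}(N-i,s)\ge k-i\big),$$
so that $b_{D-1}=B_{N,k}$.

**Lemma 8.** *Suppose that $N\delta\le k$, $\gamma\ge1$, $s\le\min\{1,\gamma\delta\}$ and $i\le\min\{D+1,N\}$. Then*
$$b_i(s)\le4\gamma^k\,\frac{D^D}{i!}\Big(\frac k\delta\Big)^{i-D+1}B_{N,k}(\delta).$$

**Proof.** Keep each success independently with probability $1/\gamma$. The first $\max\{k-i,0\}$ successes all survive with probability at least $\gamma^{-k}$, so $b_i(s)\le\gamma^kb_i(\delta)$.

Let $j\le k$ with $j<N$, and let $Z\sim\mathrm{Bin}(N-j,\delta)$. Then
$$(j+1)\delta\,b_{j+1}(\delta)=\binom Nj\,\mathbb E[Z;Z\ge k-j].$$
By stopping at the $(k-j)$th success, we see that $k-j\le\mathbb E[Z\mid Z\ge k-j]\le k+N\delta$. Hence
$$(k-j)\,b_j(\delta)\le(j+1)\delta\,b_{j+1}(\delta)\le2k\,b_j(\delta).$$
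The right inequality proves the lemma for $i=D$ and $i=D+1$. For $i\le D-1$, the left one gives
$$b_i(\delta)\le\delta^{D-1-i}\binom ki\binom k{D-1}^{-1}B_{N,k}(\delta).$$
We conclude using $\binom ki\le k^i/i!$ and $\binom k{D-1}\ge(k/D)^{D-1}$. ∎

### 4.2 The upper bound

Recall that $\kappa=0$ if $\mathcal F_\Phi$ contains the constants, and $\kappa=1$ otherwise.

**Theorem 9.** *There is an absolute constant $C$ with the following property. For every background noise $\mu$ and every measurable feature map with $\dim\mathcal F_\Phi=D\ge2$, there is a Borel function $W:(0,1)\to[1,\infty]$ satisfying*
$$\mathrm{Leb}\{\delta\in(0,t):W(\delta)>y\}\le t/y\qquad(0<t\le1,\ y\ge1),$$
*such that for all $D\le k\le N$ and all $0<\delta<1$,*
$$P_{N,k}(\delta)\le C^D\min\{k,W(\delta)\}\,\big(k\log(e/\delta)\big)^\kappa\,B_{N,k}(\delta).$$

**Proof.** First let $\pi$ be absolutely continuous, and put
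$$R_{N,k}(\delta)=\frac{P^{\rho,\pi}_{N,k}(\delta)}{(k\log(e/\delta))^\kappa B_{N,k}(\delta)},\qquad R=\sup_{N\ge k\ge D}R_{N,k}.$$
We will show that, for $0<t\le1$ and $y\ge1$,
$$R_{N,k}\le C^Dk,\qquad\mathrm{Leb}\{\delta<t:R(\delta)>C^Dy\}\le t/y. \tag{7}$$

If $N\delta>k$, then $\delta\ge r/(N-D+1)$. A binomial law with integer mean has that mean as a median (Kaas and Buhrman, 1980). So in this case $B_{N,k}(\delta)\ge1/2$ and $R_{N,k}(\delta)\le2$.

Suppose now that $N\delta\le k$. Apply Lemma 7 with
$$m=\lceil8k/\delta\rceil\le9k/\delta,\qquad\eta=\frac{d\delta}{4k}\le\frac\delta2,$$
and write $U=[\delta-\eta,\delta+\eta]$. The vertex in that lemma is defined by $i$ sample points and $a-i$ auxiliary points, for some $a$ and $i$. The other $N-i$ sample points are independent of the defining points, and at least $k-i$ of them must lie in the slab. A union bound, followed by Lemma 8 with $\gamma=1+d/(4k)$, gives
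$$\begin{aligned}
P^{\rho,\pi}_{N,k}(\delta)&\le2\sum_{a\in\{D,d\}}\ \sum_{i=0}^{\min\{a,N\}}\binom m{a-i}\int_Ub_i(s)\,\nu_a(ds)\\
&\le8e^{d/4}B_{N,k}(\delta)\sum_{a\in\{D,d\}}\frac{10^aD^D}{a!}\Big(\frac k\delta\Big)^{a-D+1}\nu_a(U).
\end{aligned}$$
Here $10^aD^D/a!\le C^D$.

For $0<t\le1$, let $\nu^t$ be the restriction to $[0,2t]$ of the measure
$$\log^{-\kappa}(e/t)\sum_{a\in\{D,d\}}t^{D-a}\nu_a.$$
By Corollary 6, its total mass is at most $C^Dt$. Since $k/\delta=d/(4\eta)$, the preceding bound implies
$$R_{N,k}(\delta)\le C^D\,\frac{\nu^t([\delta-\eta,\delta+\eta])}{2\eta}\qquad(t/2<\delta\le t). \tag{8}$$

Taking $t=\delta$ proves the first part of (7). For the second, the quotient in (8) is at most the Hardy–Littlewood maximal function of $\nu^t$ at $\delta$, whatever $N$ and $k$ are. By the weak type inequality, this maximal function exceeds $z$ on a set of measure at most $C^Dt/z$. Summing over the intervals $(2^{-j-1}t,2^{-j}t]$, $j\ge0$, and enlarging $C$ proves (7).

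Both parts of (7) survive the limits in Proposition 3. Indeed, suppose that $R_{N,k}\le\liminf_jR^{(j)}_{N,k}$ for all $N,k$. Then $R\le\liminf_jR^{(j)}$, and Fatou's lemma applies to the indicators of the sets $\{R^{(j)}>C^Dy\}$. So (7) also holds when $R_{N,k}$ is defined using $P_{N,k}$. Take $W=\max\{1,C^{-D}R\}$. ∎

### 4.3 A matching lower bound

Fix a nonzero linear functional $\lambda$ on $\mathcal F_\Phi$ that vanishes on all constant functions in $\mathcal F_\Phi$. The *minimax fit* to $X_1,\dots,X_k$ is the function $f$ that minimises $h=\max_i|f(X_i)|$ subject to $\lambda(f)=1$. Let $M_k=\mu(|f|\le h)$ for this fit.

The next statement is the universal reliability property of Garatti et al. (2019), transferred to our setting. We prove it because our hypotheses are phrased differently.

**Proposition 10.** *If the noise is nondegenerate and $k\ge D$, then the minimax fit is almost surely unique and $M_k$ has the $\mathrm{Beta}(r,D)$ law. In particular,*
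$$(1-\delta)^{D-1}\binom k{D-1}\delta^r\le\mathbb P(M_k<\delta)\le\binom k{D-1}\delta^r.$$

**Proof.** View $\lambda$ as a vector in $\mathbb R^D$. Proper linear subspaces are null for $\Phi_*\mu$, so almost surely any $D$ of $\lambda,\Phi(X_1),\dots,\Phi(X_k)$ are linearly independent. For a set $T$ of $D$ indices we can therefore write $\lambda=\sum_{i\in T}\beta_i\Phi(X_i)$ with all $\beta_i\ne0$. The fit $f_T$ to these $D$ points is unique, and is given by
$$f_T(X_i)=h_T\operatorname{sign}\beta_i,\qquad h_T=1\Big/\sum_{i\in T}|\beta_i|.$$

By Helly's theorem in the affine space $\{\lambda=1\}$, the optimal value for all $k$ points is $\max_Th_T$. So the full fit is unique and equals $f_T$ for a maximising $T$. Conversely, if $\{|f_T|\le h_T\}$ contains all $k$ points, then $f_T$ is the full fit. Since $f_T$ is nonconstant, almost surely $|f_T(X_i)|\ne h_T$ for $i\notin T$. Thus exactly one of the sets $\{|f_T|\le h_T\}$ contains all the points.

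It follows that $\binom kD\mathbb E M_D^{k-D}=1$ for every $k\ge D$. These are the moments of the density $D(1-s)^{D-1}$ on $[0,1]$, which is therefore the density of $M_D$. Summing over $T$ once more, $M_k$ has density
$$\binom kDs^{k-D}\,D(1-s)^{D-1}=r\binom k{D-1}s^{r-1}(1-s)^{D-1}.\qquad∎$$

When $M_N<\delta$, the minimax fit is a label for the whole cloud. Together with Theorem 9, this determines the rate.

**Corollary 11.** *If the noise is nondegenerate and $\mathcal F_\Phi$ contains the constants, then for all $N\ge D$ and $0<\delta<1$,*
$$(1-\delta)^{D-1}\le\frac{P_{N,N}(\delta)}{\binom N{D-1}\delta^{N-D+1}}\le C^D\min\{N,W(\delta)\}.$$
*In particular, $P_{N,N}(\delta)\asymp\delta^{N-D+1}$ as $\delta\to0$ for every $N\ge D$. For almost every $\delta$, we have $P_{N,N}(\delta)\asymp N^{D-1}\delta^N$ as $N\to\infty$.*

For nondegenerate noise and $\kappa=1$, the same two results still show that $P_{N,N}(\delta)=\delta^{N-D+1+o(1)}$ as $\delta\to0$. In both cases $P_{N,N}(\delta)^{1/N}\to\delta$ for every $\delta$.

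**Remark 12.** The growth function cannot give this rate. For nondegenerate noise, the sets $\{|f|\le h\}$ almost surely cut out at least $\sum_{i\le D}\binom ni$ subsets of $n$ noise points. Indeed, zero sets give all subsets with fewer than $D$ points. The sets $\{|f_T|\le h_T\}$ give $\binom nD$ more, since $T$ can be recovered from the minimax fit to the subset.

Now fix a set $G$ of mass just below $\delta$, and consider all sets obtained by adding at most $D$ points to $G$. This class has growth function at most $\sum_{i\le D}\binom ni$, and all its members have mass less than $\delta$. Yet one of them contains the whole sample with probability at least
$$\binom ND(1-\mu(G))^D\mu(G)^{N-D}.$$
Any argument that uses only an upper bound on the growth function or the VC dimension applies to this class too. So it cannot improve on the order $N^D\delta^{N-D}$.

## 5 Polynomial labels

In this section $\mathcal X=[-1,1]^p$ with $p\ge2$, and $\mu$ has a continuous, strictly positive density $\varphi$. We assume that $\mathcal F_\Phi$ is a space of polynomials that contains the constants, and that almost every member is irreducible. Examples are the space of all polynomials up to a given degree, and the space of equations of spheres. Such noise is nondegenerate.

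We fix $k\ge D$, and implied constants may now depend on $\mu$, $\Phi$ and $k$. Rescale $\Phi$ so that $|f(x)|\le\|f\|$ on $\mathcal X$, where $\|\cdot\|$ is the Euclidean norm on $\mathcal F_\Phi=\mathbb R^D$. Let $\mathbb S$ be the unit sphere.

Let $E_\delta\subset\mathcal X^k$ be the set of tuples that have a $(\mu,\delta)$-label. After recentring and normalising the label, each $x\in E_\delta$ has a *witness*: a pair $(f,h)$ with
$$f\in\mathbb S,\qquad\max_if(x_i)=h=-\min_if(x_i),\qquad\mu(|f|\le h)<\delta.$$

As $\delta\to0$, we have $h\to0$ uniformly over all witnesses. Otherwise a sequence of witnesses $(f_j,h_j)$ converges to some $(f,h)$ with $h>0$, where $f$ takes both values $\pm h$. The set $\{|f|<h/2\}$ then has positive mass and is eventually contained in $\{|f_j|\le h_j\}$, which is a contradiction.

### 5.1 Exceptional polynomials

The mass of a thin slab behaves irregularly near singular polynomials, such as double lines in the case of conics. We remove these by applying Theorem 9 to conditioned noise. This uses the fact that its constant does not depend on the distribution.

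We need two known results.

* In an arrangement of $m$ hyperplanes in $\mathbb R^n$, the cells that meet a fixed algebraic hypersurface have $O(m^{n-1}\log m)$ faces in total (Aronov et al., 1993).
* For a class of finite VC dimension, with probability at least $1/2$, every member that avoids $m$ independent points has mass $O(m^{-1}\log m)$ (Haussler and Welzl, 1987).

**Lemma 13.** *Let $K\subset\mathbb S$ be the zero set of a nonzero homogeneous polynomial, and let $\epsilon>0$. There is $\xi>0$ such that, for small $\delta$, the tuples having a witness with $\operatorname{dist}(f,K)<\xi$ lie in a set of $\mu^k$-measure at most $\epsilon\delta^r$.*

**Proof.** For compact $T\subset\mathbb R^D\setminus\{0\}$, let $G(T)$ be the union of the zero sets in $\mathcal X$ of all $f\in T$. We first cover $K$ by finitely many compact sets $T_j\subset\mathbb S$ with $\sum_j\mu(G(T_j))^{D-1}$ arbitrarily small.

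By radial projection, it suffices to work on one facet of $[-1,1]^D$. Its affine hull $H$ has dimension $D-1$, and the polynomial defining $K$ has a proper zero set $K'$ in $H$. Fix a countable dense subset of $K'$. Enclose the facet in the interior of a simplex of $H$ whose bounding hyperplanes avoid this subset. Add the $m$ random hyperplanes $\{f\in H:f(X_i)=0\}$. By nondegeneracy, almost surely they also avoid the dense subset, and no $D$ hyperplanes of the arrangement meet.

Keep the open cells inside the simplex that meet $K'$. Their closures are simple polytopes covering the part of $K'$ in the facet. Barycentric subdivision splits them into $O(m^{D-2}\log m)$ simplices $T$. Up to a null set, $G(T)$ is the set of points at which some vertex of $T$ is positive and another is negative. Sets of this form have finite VC dimension, and those arising here contain no $X_i$. So for a suitable sample they all have mass $O(m^{-1}\log m)$, and
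$$\sum_T\mu(G(T))^{D-1}=O(m^{-1}\log^Dm).$$
Taking $m$ large gives the required cover.

The sets $G_j=\{x:\min_{f\in T_j}|f(x)|\le2\xi\}$ decrease to $G(T_j)$ as $\xi\downarrow0$. Hence $\sum_j\mu(G_j)^{D-1}$ can also be made arbitrarily small. Once $\delta$ is so small that all witnesses have $h\le\xi$, each tuple in the statement lies in some $G_j^k$.

Let $s=\mu(G_j)$. If $s>\delta$, a $(\mu,\delta)$-label is a $(\mu(\cdot\mid G_j),\delta/s)$-label. Theorem 9 then gives
$$\mu^k(E_\delta\cap G_j^k)\le s^k\,C^Dk\binom k{D-1}(\delta/s)^r=O(s^{D-1}\delta^r).$$
If $s\le\delta$, the same bound follows from $s^k\le s^{D-1}\delta^r$. Summing over $j$ finishes the proof. ∎

Consider the polynomials $f\in\mathcal F_\Phi$ with at least one of the following properties:

1. $\lambda(f)=0$;
2. $f$ is reducible, or its degree is not maximal in $\mathcal F_\Phi$;
3. zero is a critical value of the restriction of $f$ to the affine hull of some face of $\mathcal X$, the vertices and $\mathcal X$ itself included.

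They form a semialgebraic cone of measure zero. For the third property, this follows from Sard's theorem by varying the constant term. The cone therefore lies in the zero set of a nonzero homogeneous polynomial. From now on, $K$ is that zero set in $\mathbb S$.

### 5.2 The limiting law

Let $\mathcal O$ be the set of $f\in\mathbb S\setminus K$ that vanish somewhere in $\mathcal X$. Since property 3 fails, each such $f$ changes sign in $\mathcal X$. Thus $\mathcal O$ is open in $\mathbb S$. For $f\in\mathcal O$, let $\omega_f$ be surface measure on $\mathcal X\cap\{f=0\}$ weighted by $\varphi/|\nabla f|$, and let $g(f)\in(0,\infty)$ be its total mass.

For $x\in\mathcal X^k$ and a set $T$ of $D-1$ indices, take the $(D-1)$th singular value of the matrix with rows $\Phi(x_i)$, $i\in T$. Let $\tau(x)$ be the minimum of these values over $T$. The function $\tau$ is continuous.

**Lemma 14.** *If $f_j\to f\in\mathcal O$ and $0<h_j\to0$, then $(2h_j)^{-1}\mu|_{\{|f_j|\le h_j\}}$ converges weakly to $\omega_f$. Moreover, $\tau>0$ almost everywhere for the product measure $\omega_f^k$.*

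**Proof.** Near each zero of $f$, some partial derivative of $f$ does not vanish. For large $j$ we can use $f_j$ as a local coordinate in place of that variable, and the inverse coordinate maps converge in $C^1$. Since property 3 fails, $\partial\mathcal X$ meets $\{f=0\}$ in a set of surface measure zero. A partition of unity, this change of variables and dominated convergence give the first assertion.

Suppose that $f'\in\mathcal F_\Phi$ is not a scalar multiple of $f$. Since property 2 fails for $f$, the two polynomials are coprime. Their common zero set has dimension at most $p-2$, so $\omega_f(f'=0)=0$. Given at most $D-2$ points, some such $f'$ vanishes at all of them. The feature vector of $\omega_f$-almost every further point therefore lies outside the span of their feature vectors. Induction gives the second assertion. ∎

The lemma implies that $g$ is continuous and that, uniformly on compact subsets of $\mathcal O$,
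$$\mu(|f|\le h)=(2+o(1))\,h\,g(f)\qquad(h\to0). \tag{9}$$

**Theorem 15.** *Under the assumptions of this section, fix $k\ge D$. As $\delta\to0$, uniformly in $N\ge k$,*
$$P_{N,k}(\delta)=(1+o(1))(1-e^{-\alpha}),\qquad\text{where }\ \alpha=\binom Nk\binom k{D-1}\delta^{k-D+1}.$$

**Proof.** Fix $\epsilon>0$ and take $\xi$ from Lemma 13. The set
$$\mathcal R=\{f\in\mathcal O:\operatorname{dist}(f,K)\ge\xi\}$$
is compact. Implied constants below may also depend on $\epsilon$. By (9), every witness with $f\in\mathcal R$ has $h=O(\delta)$.

*Step 1: removing ill-conditioned tuples.* Take a $\delta$-net in $\mathcal R$ with $O(\delta^{1-D})$ elements. A tuple with a witness in $\mathcal R$ lies in $\{|f'|\le A\delta\}^k$ for some $f'$ in the net, where $A$ does not depend on $\delta$. We have
$$\lim_{t\downarrow0}\ \limsup_{\delta\to0}\ \sup_{f'\in\mathcal R}\ \delta^{-k}\mu^k\big(\{|f'|\le A\delta\}^k\cap\{\tau\le t\}\big)=0.$$
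To see this, take sequences $t_j,\delta_j\to0$ and $f'_j\to f\in\mathcal R$. By Lemma 14, the upper limit along them is at most $(2A)^k\omega_f^k(\tau\le t)$ for every $t>0$, and hence is zero.

Summing over the net, we find $\tau_0>0$ such that the tuples with $\tau\le\tau_0$ and a witness in $\mathcal R$ have measure at most $\epsilon\delta^r$ for small $\delta$. Let $E'_\delta$ be the set of tuples with $\tau>\tau_0$ and a witness in $\mathcal R$. It is $\sigma$-compact and invariant under permutations. Together with Lemma 13, we obtain for small $\delta$
$$\mu^k(E_\delta\setminus E'_\delta)\le2\epsilon\delta^r. \tag{10}$$

For $x\in E'_\delta$ and a set $T$ of $D-1$ indices, let $\psi_T\in\mathbb S$ vanish at $x_i$ for all $i\in T$. It is unique up to sign. Since $\tau(x)>\tau_0$,
$$f'\in\mathbb S,\quad\max_{i\in T}|f'(x_i)|=O(\delta)\quad\Longrightarrow\quad f'=\pm\psi_T+O(\delta). \tag{11}$$

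*Step 2: one tuple.* Let $x\in E'_\delta$ have a witness $(f,h)$ with $f\in\mathcal R$. Let $(f^*,h^*)$ be the minimax fit to $x$ and its optimal value, rescaled so that $f^*\in\mathbb S$. By optimality,
$$h^*/|\lambda(f^*)|\le h/|\lambda(f)|.$$
As $|\lambda|$ is bounded below on $\mathcal R$, this gives $h^*=O(\delta)$. By (11), $f^*=\pm f+O(\delta)$. The same inequality now improves to $h^*\le(1+O(\delta))h$. Applying (9) on a compact neighbourhood of $\mathcal R$ in $\mathcal O$, we get
$$M_k\le(1+o(1))\,\mu(|f|\le h)\le(1+o(1))\delta,$$
uniformly on $E'_\delta$ outside a null set. Conversely, $\{M_k<\delta\}\subset E_\delta$. Proposition 10 and (10) therefore give
$$\Big|\mu^k(E'_\delta)-\binom k{D-1}\delta^r\Big|\le(2\epsilon+o(1))\delta^r. \tag{12}$$

*Step 3: overlapping tuples.* For a set $J$ of $k$ indices, let $I_J$ be the indicator of $(X_i)_{i\in J}\in E'_\delta$. Suppose that $|J'\setminus J|=l$ with $1\le l\le k-1$. Choose $T\subset J'$ with $|T|=D-1$, containing as many elements of $J$ as possible. Then $J'\setminus(J\cup T)$ has $\min\{r,l\}$ elements.

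If $I_{J'}=1$, then by (11) the polynomial $\psi_T$ is within $O(\delta)$ of $\mathcal R$, and $|\psi_T(X_i)|=O(\delta)$ for all $i\in J'$. Condition on the points indexed by $J\cup T$. By (9), each remaining point meets this requirement with probability $O(\delta)$. Hence
$$\mathbb E\,I_JI_{J'}=O\big(\delta^{\,r+\min\{r,l\}}\big). \tag{13}$$

*Step 4: Poisson approximation.* Suppose first that $\alpha\le\alpha_0$ for a fixed $\alpha_0$, and let $Z=\sum_JI_J$. By (10) and (12),
$$0\le P_{N,k}(\delta)-\mathbb P(Z>0)\le2\epsilon\alpha,\qquad|\mathbb EZ-\alpha|\le(2\epsilon+o(1))\alpha.$$
Each $I_J$ is independent of the family $\{I_{J'}:J'\cap J=\emptyset\}$. In this situation the Chen–Stein bound (Arratia et al., 1989, Theorem 1) states that
$$\big|\mathbb P(Z=0)-e^{-\mathbb EZ}\big|\le\sum_{J\cap J'\ne\emptyset}\mathbb EI_J\,\mathbb EI_{J'}+\sum_{J\cap J'\ne\emptyset,\ J\ne J'}\mathbb E\,I_JI_{J'}.$$
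We have $N^k\delta^r=O(\alpha)$, so $N=O(\delta^{-r/k})$. By (12) and (13), the right side is at most
$$O(\alpha)\sum_{l=1}^{k-1}N^l\delta^{\min\{r,l\}}\le O(\alpha)\sum_{l=1}^{k-1}\delta^{\min\{r,l\}-rl/k}=o(\alpha),$$
because $r,l<k$. Since $1-e^{-\alpha}\ge\alpha/(1+\alpha_0)$ and $\epsilon$ is arbitrary, the theorem holds uniformly for $\alpha\le\alpha_0$.

If $\alpha>\alpha_0$, decrease $\delta$ until $\alpha=\alpha_0$. Monotonicity gives $P_{N,k}(\delta)\ge1-e^{-\alpha_0}-o(1)$. Letting $\alpha_0\to\infty$ completes the proof. ∎

**Example 1 (Conics).** The experiments of Lyons and Perez Arribas (2018) use conics and uniform noise on $[-1,1]^2$, so $D=6$. For fixed $k\ge6$,
$$P_{N,k}(\delta)\sim1-\exp\Big(-\binom Nk\binom k5\delta^{k-5}\Big)\qquad(\delta\to0).$$
False conics with $k$ points therefore appear at the scale $\delta\asymp N^{-k/(k-5)}$. By Theorem 9, no other background noise makes them appear at a smaller scale.

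## 6 Conclusion

We have bounded the probability of a false label for every noise distribution, every threshold and every subset size $k\ge D$. When the feature space contains the constants, searching all labels has the same order of risk as searching only the interpolants of $D-1$ points. This holds at every threshold when $k$ is bounded, and at almost every threshold uniformly in $N$ and $k$. For the whole cloud, every nondegenerate noise attains this order. For polynomial features on a cube we also obtained the exact limiting law.

We made no attempt to optimise the absolute constant in Theorem 9, and the value given by the proof is large. We have not determined whether $W$ can always be taken bounded, or whether the logarithm is needed for feature spaces without constants.
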